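# How Large Must the Random Block Be in Particle Mean Field Variational Bayes?

Claude

*Autonomous unpublished manuscript*

## Abstract

To scale particle Mean Field Variational Bayes to neural networks, Tran, Tseng and Kohn (2023) move only a random fraction $p$ of each particle's coordinates, and evaluate the gradient with the other coordinates set to the particle mean. We determine when this scheme has a well-defined limit. Its equilibrium is unique for all strongly log-concave targets with condition number $\kappa$, in all dimensions, if and only if $\kappa\le(1+\sqrt p)/(1-\sqrt p)$. Strictly below this threshold, the algorithm contracts at a rate that depends on neither the dimension nor the number of particles. Above it, the particle mean can imitate an arbitrary smooth dynamical system for an exponentially long time, even if the target is exponentially close to a standard Gaussian. Replacing the particle mean by an exact expectation restores uniqueness for all condition numbers only when $p=1/2$. We also give a variant, using one gradient per particle, that is stable for every condition number.

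## 1 Introduction

Bayesian computation requires an approximation of a posterior $\pi(x)\propto\exp(-U(x))$, $x\in\mathbb R^d$. Mean Field Variational Bayes (MFVB) splits the coordinates into blocks and minimises $\mathrm{KL}(q\|\pi)$ over the distributions $q$ that make the blocks independent. Tran, Tseng and Kohn (2023) implement it with Langevin particles, in which each block follows the gradient of $\log\pi$ averaged over the other blocks.

For neural networks they change the method (their Algorithm 2). The block is redrawn at random for each particle at each iteration, and contains 10% of the coordinates. The average over the other coordinates is replaced by a single evaluation at the particle mean. These changes are introduced to save computation, but they also change the equation that the particles solve. This paper asks what that equation is, and how large the block must be for it to have only one solution.

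**Our contribution.** Let $p$ be the fraction of coordinates in a block, and put
$$\kappa_p=\frac{1+\sqrt p}{1-\sqrt p}.$$
The table shows when the equilibrium is unique for all strongly log-concave targets with condition number $\kappa$, in all dimensions.

| | Exact expectation | Plug-in mean |
|---|---|---|
| Fixed partition into $1/p$ equal blocks | for every $\kappa$ (known) | iff $\kappa\le\kappa_p$ (Theorem 1) |
| Uniformly random block | for every $\kappa$ iff $p=1/2$ (Theorem 4) | iff $\kappa\le\kappa_p$ (Theorem 1) |

The threshold is low: $\kappa_{0.1}\approx1.92$, and $\kappa=10$ requires about two thirds of the coordinates. It also governs the algorithm with finitely many particles and a positive step size. Below the threshold, the algorithm forgets its initialisation in time $O(\log d)$ (Theorem 2). Above it, this can take time $e^{\Omega(d)}$, during which the particle mean follows any prescribed smooth flow (Theorem 3). Theorem 5 shows that recombining the particles removes the threshold.

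**Related work.** For a fixed partition and exact expectations, strong log-concavity gives uniqueness (Lacker, Mukherjee and Yeung, 2024). It also gives convergence of the gradient flow (Lacker, 2023) and of coordinate ascent (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). The closest work is by Du et al. (2024) and Nguyen and Vu (2026), who prove finite-particle guarantees, the latter beyond strong convexity. Their algorithm keeps the partition fixed and estimates the expectation by sampling. To our knowledge, the other three entries of the table are new. The convergence analysis in Tran et al. (2023) concerns fixed blocks and contains errors (see Jiang, Chewi and Pooladian, 2023); we do not use it.

With one particle, the algorithm is a block version of the random coordinate Langevin method of Ding et al. (2020), whose comparison process we borrow. Conditioning on the means of the other variables is an old device in image analysis (Owen, 1989; Celeux, Forbes and Peyrard, 2003). Our uniqueness arguments are of the displacement monotone type used for mean field games (Gangbo et al., 2022). Smooth gates are common in hard instances for sampling (e.g. Zhou and Suzuki, 2026), and Theorem 3 is in the spirit of Smale (1976).

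**Notation.** The Euclidean norm is $|\cdot|$, and $\|X\|^2=\mathbb E|X|^2$ for a random vector $X$. For an array of $M$ particles, $\bar\theta=M^{-1}\sum_i\theta_i$ and $\|\theta\|^2=M^{-1}\sum_i\mathbb E|\theta_i|^2$. The 2-Wasserstein distance is $W_2$, and $\overline W_2=W_2/\sqrt M$ on arrays. The fraction $p\in(0,1)$ is rational, and we only consider dimensions for which $m=pd$ is an integer.

## 2 Preliminaries

### 2.1 Strongly log-concave measures

Let $\mathcal U_d(\alpha,\beta)$ be the set of $C^2$ functions on $\mathbb R^d$ with $\alpha I\preceq\nabla^2U\preceq\beta I$, where $0<\alpha\le\beta$. Write
$$\kappa=\beta/\alpha,\qquad c=(\beta+\alpha)/2,\qquad r=(\beta-\alpha)/2 .$$
For $U$ in this class, the map $\Xi(x)=\nabla U(x)-cx$ is $r$-Lipschitz. If $V\in\mathcal U_d(\alpha,\beta)$ has minimiser $x_V$ and $X$ has density proportional to $e^{-V}$, integration by parts gives
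$$\mathbb E\nabla V(X)=0,\qquad \|X-x_V\|^2\le d/\alpha,\qquad\|\nabla V(X)\|^2\le\beta d.\tag{1}$$
We also use the standard synchronous coupling.

**Lemma 1.** *Let $V,V'\in\mathcal U_d(\alpha,\beta)$, $q\propto e^{-V}$ and $q'\propto e^{-V'}$. There is a coupling $(X,X')$ of $q$ and $q'$ with $\mathbb E\langle X-X',\nabla V(X)-\nabla V'(X')\rangle=0$. Moreover, $W_2(q,q')\le\alpha^{-1}\|\nabla V-\nabla V'\|_{L^2(q')}$.*

### 2.2 Langevin Monte Carlo

A Langevin step is $x\mapsto x-\frac h2\nabla U(x)+\sqrt h\,\eta$ with $\eta\sim N(0,I)$. The next inequality is the sum of Lemmas 3–5 of Durmus, Majewski and Miasojedow (2019).

**Lemma 2.** *Let $U\in\mathcal U_d(\alpha,\beta)$ and $h\le2/\beta$. Let $\mu,\nu$ have finite second moments, with $\mathrm{KL}(\nu\|\pi)<\infty$. If $\mu^+$ is obtained from $\mu$ by one Langevin step, then*
$$h\big(\mathrm{KL}(\mu^+\|\pi)-\mathrm{KL}(\nu\|\pi)\big)\le W_2^2(\mu,\nu)-W_2^2(\mu^+,\nu)+\beta dh^2/2 .$$

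## 3 Particle MFVB with random blocks

A *block law of fraction $p$* is the law of a random set $S\subset\{1,\dots,d\}$ with $|S|=m$ and $\mathbb P(j\in S)=p$ for every $j$. The main example is the *uniform* law on sets of size $m$. Another is a randomly chosen cell of a fixed partition into equal blocks. Let $P$ be the projection onto the coordinates in $S$, so that $\mathbb EP=pI$.

**Algorithm 1 (random blocks with the plug-in mean).** At iteration $t$, independently for $i=1,\dots,M$, draw a block with projection $P_i$ and a vector $\eta_i\sim N(0,I)$. Set
$$Z_i^t=P_i\theta_i^t+(I-P_i)\bar\theta^t,\qquad \theta_i^{t+1}=\theta_i^t-\frac h2P_i\nabla U(Z_i^t)+\sqrt h\,P_i\eta_i.\tag{2}$$

With uniform blocks, this is Algorithm 2 of Tran et al. (2023) without its adaptive drift, that is, with their parameter $a$ set to zero.

For $\mu\in\mathbb R^d$, define
$$V_\mu(x)=\frac1p\,\mathbb E\,U\big(Px+(I-P)\mu\big),\qquad q_\mu\propto e^{-V_\mu},\qquad T(\mu)=\int x\,q_\mu(\mathrm dx).\tag{3}$$
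If $U\in\mathcal U_d(\alpha,\beta)$, then $V_\mu\in\mathcal U_d(\alpha,\beta)$ and $\nabla V_\mu(\mu)=\nabla U(\mu)$. When the particle mean is $\mu$, a particle at $x$ has expected displacement $-\frac{ph}2\nabla V_\mu(x)$ and receives noise of covariance $phI$. We therefore call $q_\mu$ an *equilibrium* if $T(\mu)=\mu$. For a fixed partition, this says that each block of $\mu$ is the conditional mean of that block under $\pi$, given that the other blocks equal those of $\mu$.

As an example, take uniform blocks and $\pi=N(x_0,\Lambda^{-1})$. Appendix A shows that the only equilibrium is
$$N(x_0,\Lambda_\rho^{-1}),\qquad\Lambda_\rho=\rho\Lambda+(1-\rho)\operatorname{diag}\Lambda,\qquad\rho=\frac{m-1}{d-1}.\tag{4}$$
Its precision interpolates between those of the fully factorised approximation and the posterior. At $p=0.1$, its covariance is at most $10/9$ times the fully factorised one.

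## 4 Theoretical analysis

All proofs are in Appendix B.

### 4.1 Uniqueness of the equilibrium

**Theorem 1.** *Fix $p$, $\alpha$ and $\beta$.*

*(i) Every $U\in\mathcal U_d(\alpha,\beta)$ has an equilibrium, for every block law of fraction $p$.*

*(ii) If $\kappa\le\kappa_p$, the equilibrium is unique.*

*(iii) Let $\kappa>\kappa_p$ and $n_0\ge1$. For all large $d$, some $U\in\mathcal U_d(\alpha,\beta)$ has at least $n_0$ equilibria for every block law of fraction $p$.*

The threshold has a geometric explanation. Shifting all the particles by $a=(1,\dots,1)$ produces a restoring force proportional to $\langle Pa,\nabla^2U\,a\rangle$. The angle between $a$ and $Pa$ is $\arccos\sqrt p$. A positive matrix with condition number $\kappa$ can turn a vector through $\arcsin\frac{\kappa-1}{\kappa+1}$ (Gustafson, 1968). These two angles sum to a right angle when $\kappa=\kappa_p$.

To attain this bound, the Hessian must turn $a$ in a direction that depends on $S$, although the target is fixed before $S$ is drawn. This is possible because the evaluation point reveals $S$: its coordinates outside $S$ sit at the mean, while those inside fluctuate.

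### 4.2 Convergence below the threshold

Let $\gamma=c-r/\sqrt p$, which is positive exactly when $\kappa<\kappa_p$.

**Theorem 2.** *Let $U\in\mathcal U_d(\alpha,\beta)$ with $\kappa<\kappa_p$, let $h\le2/c$, and take any block law of fraction $p$.*

*(i) For every $M$, an iteration of Algorithm 1 multiplies $\overline W_2^{\,2}$ between any two laws by at most $1-ph\gamma/2$.*

*(ii) Let $q_\infty$ be the equilibrium. If the initial particles are i.i.d. from $q^0$, the law $q^t$ of one particle satisfies*
$$W_2^2(q^t,q_\infty)\le\Big(1-\frac{ph\gamma}4\Big)^tW_2^2(q^0,q_\infty)+C\,\frac{\beta^2d}{\alpha\gamma^2}\Big(\frac1M+\beta h\Big),$$
*where $C$ is a universal constant.*

### 4.3 Dynamics above the threshold

If $\kappa>\kappa_p$, a dilation of $\mathbb R^d$ lets us assume that
$$\alpha<\frac1{1+\sqrt p},\qquad\beta>\frac1{1-\sqrt p}.\tag{5}$$
Fix $k\ge1$ and disjoint sets $J_1,\dots,J_k$ of $n=\lfloor d/k\rfloor$ coordinates each. Let $A(x)\in\mathbb R^k$ be the vector of averages of $x$ over these sets.

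**Theorem 3.** *Assume (5) and use uniform blocks. Let $F$ be a smooth vector field on $\mathbb R^k$ with $F(z)=-z$ for $|z|\ge1$, let $\Phi$ be its time-one map, and let $\delta\in(0,1)$. There are $\epsilon,\tau,\lambda,M_0>0$ such that, for all large $d$, some $U\in\mathcal U_d(\alpha,\beta)$ has the following properties.*

*(i) $\mathrm{KL}(N(0,I)\|\pi)\le e^{-d}$.*

*(ii) Let $M\ge M_0$, $h\in(0,1]$ and $|z_0|\le1$. Start Algorithm 1 from i.i.d. particles with law $N(\epsilon\sum_lz_{0,l}\mathbf 1_{J_l},I)$. Put $t_h=\lceil2/(p\tau h)\rceil$ and $\hat z_s=A(\bar\theta^{\,st_h})/\epsilon$. With probability at least $1-e^{-\lambda d}$,*
$$|\hat z_0-z_0|\le\delta\quad\text{and}\quad|\hat z_{s+1}-\Phi(\hat z_s)|\le\delta\ \text{ for all integers }0\le s\le e^{\lambda d}.$$

The field is arbitrary on any ball of radius less than one, so it can have limit cycles or chaotic attractors. The amplitude $\epsilon$ per coordinate does not shrink as $d\to\infty$, $M\to\infty$ or $h\to0$. By (i), exact MFVB is essentially perfect for these targets, so the factorisation is not the cause of this behaviour.

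**Corollary 1.** *Assume (5) and use uniform blocks. There are $\epsilon,\tau,\lambda,M_0>0$ and, for all large $d$, a potential $U\in\mathcal U_d(\alpha,\beta)$ and two Gaussian initial laws with the following property. For all $M\ge M_0$, $h\le1$ and $t\le e^{\lambda d}/h$, the two laws of $\theta^t$ have total variation distance at least $1-2e^{-\lambda d}$. When such a $t$ is a multiple of $t_h$, their $\overline W_2$ distance is at least $\epsilon\sqrt d/4$.*

### 4.4 Random blocks without the plug-in mean

Suppose that the blocks are uniform but the other coordinates are averaged exactly, as in the first refinement of Tran et al. (2023). The equilibrium equation becomes
$$q\propto e^{-V_q},\qquad V_q(x)=\frac1p\,\mathbb E\,U\big(Px+(I-P)Y\big),\tag{6}$$
where $q$ has a finite second moment and $Y\sim q$ is independent of $S$. Again $V_q\in\mathcal U_d(\alpha,\beta)$.

**Theorem 4.** *(i) If $p=1/2$, then (6) has at most one solution, for all $\alpha,\beta,d$ and $U\in\mathcal U_d(\alpha,\beta)$.*

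*(ii) If $p\ne1/2$, there is $\beta=\beta(p)$ such that, for all large even $d$, (6) has at least two solutions for some $U\in\mathcal U_d(1/4,\beta)$.*

Thus updating half of the coordinates always gives uniqueness, while updating 90% of them does not.

## 5 Particle MFVB with recombination

In (2), the coordinates outside the block influence the particle, but their part of the gradient is discarded. The following variant returns each part of the gradient to the particle that supplied it. It combines the crossover move of evolutionary Monte Carlo (Liang and Wong, 2001) with the random batch idea (Jin, Li and Liu, 2020).

**Algorithm 2 (recombination).** At each iteration:

1. Draw a partition $(S_1,\dots,S_K)$ of the coordinates from a fixed law. Independently, draw $K$ independent uniform permutations $\sigma_1,\dots,\sigma_K$ of $\{1,\dots,M\}$.
2. For each $i$, form the *hybrid* $(R\theta)_i$, which agrees with $\theta_{\sigma_l(i)}$ on $S_l$ for every $l$.
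3. Apply an independent Langevin step to each hybrid.
4. Apply $R^{-1}$ to return the updated blocks to their particles.

An iteration uses $M$ gradients of $U$. Let $\mathcal Q$ be the set of laws with finite second moments under which the blocks of every possible partition are independent. It contains the fully factorised laws with finite second moments, and it is the usual MFVB family when the partition is deterministic.

**Theorem 5.** *Let $U\in\mathcal U_d(\alpha,\beta)$, $h\le2/\beta$ and $M\ge1$.*

*(i) Each iteration contracts $\overline W_2$ by the factor $1-h\alpha/2$. In particular, there is a unique invariant law $\Pi_h$ with a finite second moment.*

*(ii) In stationarity, the law $\tilde q$ of a uniformly chosen hybrid after step 3 satisfies*
$$\mathrm{KL}(\tilde q\|\pi)\le\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi)+\beta dh/2 .$$

*(iii) Let $\Pi_0(\theta)\propto\exp(-\mathbb E_R\sum_iU((R\theta)_i))$. Then $\overline W_2^{\,2}(\Pi_h,\Pi_0)\le C\kappa^3dh$ for a universal constant $C$.*

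The bound in (ii) has no error term in $M$. For a Gaussian target and a uniform partition into blocks of size $m$, the law of one particle under $\Pi_0$ tends to (4) as $M\to\infty$ (Appendix A). In that case, Algorithm 2 reproduces the equilibrium of Algorithm 1.

## 6 Discussion

With the plug-in mean, uniqueness for all targets of condition number $\kappa$ requires a block fraction of at least $((\kappa-1)/(\kappa+1))^2$. More particles or a smaller step size do not compensate for a smaller block.

Our negative results concern worst-case targets in high dimension. They do not show that the instability occurs in the experiments of Tran et al. (2023), which also use an adaptive drift that we have not analysed. We leave open the convergence rate at $\kappa=\kappa_p$, and the critical condition number for (6) when $p\neq1/2$.

## Appendix A: Derivation for the Gaussian example

For uniform blocks, $\mathbb E[P\Lambda P]/p=\Lambda_\rho$. Hence, up to a constant,
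$$V_\mu(x)=\langle\Lambda(\mu-x_0),x-\mu\rangle+\tfrac12(x-\mu)^\top\Lambda_\rho(x-\mu).$$
So $T(\mu)=\mu-\Lambda_\rho^{-1}\Lambda(\mu-x_0)$, which gives (4). The covariance bound follows from $\Lambda_\rho\succeq(1-p)\operatorname{diag}\Lambda$.

For Algorithm 2, take $x_0=0$. Two coordinates share a block with probability $\rho$, and otherwise come from independently chosen particles. Therefore
$$\mathbb E_R\sum_iU((R\theta)_i)=\frac M2\bar\theta^\top\Lambda\bar\theta+\frac12\sum_i(\theta_i-\bar\theta)^\top\Lambda_\rho(\theta_i-\bar\theta).$$
Under $\Pi_0$, each particle is thus a centred Gaussian with covariance $M^{-1}\Lambda^{-1}+(1-M^{-1})\Lambda_\rho^{-1}$.

## Appendix B: Technical proofs

**Proof of Lemma 1.** Drive the Langevin diffusions for $V$ and $V'$ by the same Brownian motion. The joint semigroup is a strict $W_2$ contraction, so it has an invariant law with a finite second moment, whose marginals are $q$ and $q'$. Under this law $\frac{\mathrm d}{\mathrm dt}\|X_t-X_t'\|^2=0$, which is the stated identity. Strong convexity then gives
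$$\alpha\|X-X'\|^2\le\mathbb E\langle X-X',\nabla V'(X')-\nabla V(X')\rangle,$$
and Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 1(i) and (ii).** By Lemma 1, $T$ is Lipschitz. Let $x_\mu$ minimise $V_\mu$ and put $y=\nabla U(\mu)=\nabla V_\mu(\mu)$. Co-coercivity of $\nabla V_\mu$ gives $\langle y,\mu-x_\mu\rangle\ge|y|^2/\beta$. By (1),
$$\langle y,\mu-T(\mu)\rangle\ge|y|^2/\beta-|y|\sqrt{d/\alpha}.$$
Since $\nabla U$ is a homeomorphism, $y\mapsto\mu-T(\mu)$ is a continuous vector field. It points outwards on a large sphere, so it has a zero by Brouwer's theorem. This proves (i).

Let $q_\mu$ and $q_{\mu'}$ be equilibria, coupled as in Lemma 1 and independently of $S$. Put $\Delta=X-X'$, $a=\mathbb E\Delta=\mu-\mu'$, $Z=PX+(I-P)\mu$ and $Z'=PX'+(I-P)\mu'$. Then
$$\|P\Delta\|^2=p\|\Delta\|^2,\qquad\|Z-Z'\|^2=p\|\Delta\|^2+(1-p)|a|^2\le\|\Delta\|^2.\tag{7}$$
The identity of Lemma 1, multiplied by $p$, gives
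$$0=cp\|\Delta\|^2+\mathbb E\langle P\Delta,\Xi(Z)-\Xi(Z')\rangle\ge cp\|\Delta\|^2-r\sqrt p\,\|\Delta\|\,\|Z-Z'\|\ge p\gamma\|\Delta\|^2 .$$
If $\gamma>0$, then $\Delta=0$.

Suppose that $\gamma=0$ and $\|\Delta\|>0$. All these inequalities are then equalities. Hence, almost surely, $\Delta=a$ and $\Xi(Z)-\Xi(Z-a)=-(r/\sqrt p)Pa$. As $q_\mu$ has full support and $\Xi$ is continuous, the last identity holds at $Z=\mu$ for every possible block. So $Pa$ is the same for all possible blocks. Every coordinate is omitted by some block, so $Pa=0$. Taking expectations gives $a=0$, a contradiction. ∎

**Proof of Theorem 2.** Let $\Psi$ be the random map (2), and let $P$ act on arrays particle by particle. Take two arrays $\theta,Y$ independent of $\Psi$, with evaluation points $Z,Z'$. Put $\Delta=\theta-Y$ and $\Delta'=\Psi(\theta)-\Psi(Y)$. Then $(I-P)\Delta'=(I-P)\Delta$ and
$$P\Delta'=(1-hc/2)P\Delta-\tfrac h2P\big(\Xi(Z)-\Xi(Z')\big).$$
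As in (7), $\|Z-Z'\|\le\|\Delta\|$. Since $r\le c\sqrt p$, we obtain
$$\|P\Delta'\|\le\sqrt p\,(1-h\gamma/2)\|\Delta\|,\qquad\|\Delta'-\Delta\|\le hc\sqrt p\,\|\Delta\|.\tag{8}$$
Thus $\|\Delta'\|^2\le(1-p+p(1-h\gamma/2)^2)\|\Delta\|^2\le(1-ph\gamma/2)\|\Delta\|^2$, proving (i).

For (ii), write $q_\infty=q_\mu$ and $V=V_\mu$. Start with independent pairs $(\theta_i,Y_i)$, each an optimal coupling of $q^0$ and $q_\infty$. At each iteration, move $Y_i$ for time $h$ according to
$$\mathrm dY_{i,s}=-\tfrac12P_i\nabla V(Y_{i,s})\,\mathrm ds+P_i\,\mathrm dB_{i,s},\qquad B_{i,h}=\sqrt h\,\eta_i .$$
This is a Langevin diffusion for a conditional law of $q_\infty$, so the $Y_i$ remain i.i.d. from $q_\infty$. After one iteration, the difference between the two arrays is $\Delta^+=\Delta'-\frac h2\zeta+b$, where
$$\zeta_i=P_i\big[\nabla U(P_iY_i+(I-P_i)\mu)-\nabla V(Y_i)\big],$$
$$b_i=\frac h2P_i\big[\Xi(P_iY_i+(I-P_i)\mu)-\Xi(P_iY_i+(I-P_i)\bar Y)\big]+\frac12\int_0^hP_i\big[\nabla V(Y_{i,s})-\nabla V(Y_i)\big]\mathrm ds .$$

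Put $L_0=\beta\sqrt{d/\alpha}$ and $\varrho=1/M+\beta h\le5$. By (3), $\mathbb E[\zeta\mid\theta,Y]=0$. Subtracting $\nabla U(\mu)=\nabla V(\mu)$ from both terms of $\zeta_i$ gives $\|\zeta\|\le2\sqrt pL_0$. By (1), $\|\bar Y-\mu\|^2\le d/(\alpha M)$ and
$$\|Y_{i,s}-Y_i\|\le\tfrac h2\sqrt{\beta pd}+\sqrt{hpd}\le2\sqrt{hpd}.$$
Hence $\|b\|\le Ch\sqrt{p\varrho}\,L_0$.

Now expand $\|\Delta^+\|^2$. In the cross term with $\zeta$ we may replace $\Delta'$ by $\Delta'-\Delta$. In the cross term with $b$ we may replace it by $P\Delta'$. By (8) and $hc\le\sqrt{2\varrho}$,
$$\begin{aligned}\|\Delta^+\|^2&\le(1-ph\gamma/2)\|\Delta\|^2+CphL_0\sqrt\varrho\,\|\Delta\|+Cph^2L_0^2\\&\le(1-ph\gamma/4)\|\Delta\|^2+C'phL_0^2\varrho/\gamma .\end{aligned}\tag{9}$$
The last step uses Young's inequality and $h\le\varrho/\gamma$. Iterating proves (ii). ∎

**Construction of the target.** Assume (5), and let $F$ be a smooth vector field on $\mathbb R^k$. For $(u,v)\in\mathbb R^{2k}$, put
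$$Q(u,v)=|v|^2-\langle u,v\rangle,\qquad B=\operatorname{diag}\Big(I_k,\frac{1-p}pI_k\Big).$$
The matrix $B^{-1/2}\nabla^2Q\,B^{-1/2}$ consists of $k$ copies of
$$\begin{pmatrix}0&-\sqrt{p/(1-p)}\\-\sqrt{p/(1-p)}&2p/(1-p)\end{pmatrix},$$
whose eigenvalues are $\ell_-=\frac1{1+\sqrt p}-1<0$ and $\ell_+=\frac1{1-\sqrt p}-1>0$. By (5), we can fix $\sigma>0$ such that
$$(1+\sigma)p<1,\qquad\alpha<1+(1+\sigma)(\ell_--\sigma),\qquad1+(1+\sigma)(\ell_++\sigma)<\beta.\tag{10}$$

Let $\omega_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $y\in\mathbb R^{2k}$, put $\omega(y)=\omega_0(b^{-1}\log(|y|/20))$, with $\omega(0)=1$. Then $\nabla^2(\omega Q)=\omega\nabla^2Q+O(1/b)$ uniformly. Fix a large $b$, and define
$$G=\omega\cdot\big(Q-\tau\langle u,F(v)\rangle\big),\qquad g(v)=v+\tau F(v).$$
For every sufficiently small $\tau\in(0,1]$, the smooth compactly supported function $G$ satisfies
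$$(\ell_--\sigma)B\preceq\nabla^2G\preceq(\ell_++\sigma)B,\qquad\nabla_uG=-g(v)\ \text{ when }|u|,|v|\le10.\tag{11}$$
We also require $\tau|F|\le1$ and $\tau\|DF\|_{\rm op}<1$ on the ball of radius 10.

Next, take a small $w>0$ and put $\epsilon=w^2$. Until the end of the proof of Theorem 3, the constants $C$ and those in $O(\cdot)$ may depend on the choices above, including $\tau$. They do not depend on $w,d,h$ or $M$.

By rescaling two fixed functions, choose smooth odd functions $\psi_0,\psi_1$ on $\mathbb R$, with derivatives in $[0,1]$, such that:

- $\psi_0'(t)=1$ for $|t|\le w$, and $\psi_0'(t)=0$ for $|t|\ge2w$;
- $\psi_1'(t)=0$ for $|t|\le2w$, and $\psi_1'(t)=1$ for $|t|\ge3w$;
- their second and third derivatives are $O(1/w)$ and $O(1/w^2)$, respectively.

For $l=1,\dots,k$, with all sums over $j\in J_l$, define
$$u_l=\frac{\sum\psi_1(x_j)}{pn\epsilon},\quad v_l=\frac{\sum\psi_0(x_j)}{(1-p)n\epsilon},\quad N_l=\frac{\sum\psi_1'(x_j)^2}{pn},\quad N_{k+l}=\frac{\sum\psi_0'(x_j)^2}{(1-p)n}.$$
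Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 below $1+\sigma/2$ and to 0 above $1+\sigma$. Put $\Gamma=\prod_{l=1}^{2k}\chi(N_l)$ and
$$U(x)=\tfrac12|x|^2+H(x),\qquad H(x)=pn\epsilon^2\,G(u(x),v(x))\,\Gamma(x).\tag{12}$$

**Lemma 3.** *For small $w$ and $d\ge k$, we have $U\in\mathcal U_d(\alpha,\beta)$ and $\mathrm{KL}(N(0,I)\|\pi)\le e^{-d}$. Moreover, $|\partial_jH|\le L\epsilon$ for all $j$, where $L\ge10$ is independent of $w$ and $d$.*

*Proof.* Direct differentiation gives
$$|\nabla u_l|,|\nabla v_l|=O\Big(\frac1{\epsilon\sqrt n}\Big),\qquad\partial_j\Gamma=O\Big(\frac1{nw}\Big),\qquad\|\nabla^2\Gamma\|_{\rm op}=O\Big(\frac1{nw^2}\Big).$$
The Hessians of $u_l$ and $v_l$ are diagonal, with entries $O(1/(n\epsilon w))$. For $j\in J_l$,
$$\partial_jH=\epsilon\Gamma\Big[\partial_{u_l}G\,\psi_1'(x_j)+\frac p{1-p}\partial_{v_l}G\,\psi_0'(x_j)\Big]+pn\epsilon^2G\,\partial_j\Gamma=O(\epsilon).\tag{13}$$
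The remaining partial derivatives vanish.

Let $a\in\mathbb R^d$ be a unit vector, and let $y$ be the derivative of $(u,v)$ in direction $a$. The same estimates give
$$a^\top\nabla^2H\,a=\Gamma\,pn\epsilon^2\,y^\top\nabla^2G\,y+O(\epsilon/w+\epsilon^2/w^2).$$
Since $\psi_0'\psi_1'=0$, Cauchy–Schwarz gives $pn\epsilon^2\,y^\top By\le\max_lN_l$. This is at most $1+\sigma$ wherever $\Gamma\ne0$. The remainder is $O(w)$, so (10) and (11) give the Hessian bounds.

If $H(x)\ne0$, then $N_1\le1+\sigma$. Hence at least $(1-(1+\sigma)p)n$ coordinates in $J_1$ satisfy $|x_j|<3w$. Under $N(0,I)$, this event has probability at most
$$2^n(3w)^{(1-(1+\sigma)p)n}\le e^{-2d}$$
for small $w$. Also $|H|\le Cw^4d\le d$. With expectations under $N(0,I)$,
$$\mathrm{KL}(N(0,I)\|\pi)=\mathbb EH+\log\mathbb Ee^{-H}\le\mathbb E(H+e^{-H}-1)\le e^{-2d}e^d.\qquad∎$$

The next lemma shows how $H$ recovers the block from the evaluation point. Given $S$ and $\zeta\in\mathbb R^d$, call an index $j$ *misplaced* if $j\in S$ and $|\zeta_j|<4w$, or if $j\notin S$ and $|\zeta_j|>w/2$. Call $\zeta$ *typical* if at most $5wd$ indices are misplaced and $|u(\zeta)|,|v(\zeta)|\le w$.

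**Lemma 4.** *Let $w$ be small.*

*(a) Suppose that $\zeta$ has independent centred Gaussian coordinates, with variances in $[1,4/3]$ on $S$ and at most $w^3$ off $S$. For large $d$, it is typical with probability at least $1-e^{-\lambda_1d}$, where $\lambda_1>0$ does not depend on $d$, $S$ or the variances.*

*(b) Let $\zeta$ be typical, let $e\in[-L,L]^d$, and let $a,z\in\mathbb R^k$ satisfy $|a|,|z|\le9$. Suppose that, for each $l$,*
$$\Big|\frac{|J_l\cap S|}n-p\Big|\le w,\quad\Big|\frac1n\sum_{J_l\cap S}e_j-pa_l\Big|\le w,\quad\Big|\frac1n\sum_{J_l\setminus S}e_j-(1-p)z_l\Big|\le w.\tag{14}$$
*Then $\partial_jH(\zeta+\epsilon e)=-\epsilon\,(g_l(z)+O(w))$ for every $j\in J_l\cap S$ that is not misplaced.*

*Proof.* (a) Indices are misplaced independently, each with probability at most $4w$. This follows from the Gaussian density bound on $S$ and from Chebyshev's inequality off $S$. Hoeffding's inequality then controls their number. The functions $u_l,v_l$ are odd and $O(1/(\epsilon\sqrt n))$-Lipschitz, so they are controlled by Gaussian concentration.

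(b) Put $x=\zeta+\epsilon e$ and assume $L\epsilon\le w/2$. Consider the increment of $(\psi_1,\psi_0)$ from $\zeta_j$ to $x_j$. If $j$ is not misplaced, it equals $(\epsilon e_j,0)$ for $j\in S$ and $(0,\epsilon e_j)$ for $j\notin S$. The derivative at $x_j$ is $(1,0)$ or $(0,1)$, respectively. If $j$ is misplaced, the increment is $O(\epsilon)$. Therefore
$$u(x)=a+O(w),\qquad v(x)=z+O(w),\qquad N_l(x)=1+O(w)\quad(1\le l\le2k).$$
In particular, $\Gamma=1$ near $x$. The claim follows from (11) and (13). ∎

**Proof of Theorem 1(iii).** Dilations preserve equilibria, so assume (5). Take $k=1$. Choose $F$ and $n_0$ disjoint intervals $[z_-,z_+]\subset[-1,1]$, each with $F(z_-)>0>F(z_+)$. The function $g$ is increasing there, so it maps each interval into its interior. Let $U$ be given by (12).

For $\nu\in\mathbb R^d$, let $\nu^S$ be the average of $\nu$ over the complement of $S$. For each interval, define
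$$\mathcal K=\{\nu\in[-L,L]^d:\ \nu^S\in[z_-,z_+]\text{ whenever }|S|=m\}.$$
These $n_0$ sets are nonempty, compact, convex and disjoint. By Brouwer's theorem, it suffices to show that $\nu\mapsto T(\epsilon\nu)/\epsilon$ maps each of them into itself.

Let $\nu\in\mathcal K$ and $\mu=\epsilon\nu$. We have
$$\partial_jV_\mu(x)=x_j+\mathbb E\big[\partial_jH(Px+(I-P)\mu)\mid j\in S\big].$$
So (1) and Lemma 3 give $T(\mu)/\epsilon\in[-L,L]^d$.

Put $\hat\nu_j=\mathbb E[g(\nu^S)\mid j\in S]$, which lies in $g([z_-,z_+])$. Let $X=\xi+\epsilon\hat\nu$, where $\xi\sim N(0,I)$ is independent of $S$. Then
$$Z=PX+(I-P)\mu=P\xi+\epsilon\big(P\hat\nu+(I-P)\nu\big).$$
Given $S$, Lemma 4 applies with $\zeta=P\xi$, $z=\nu^S$ and $a$ equal to the average of $\hat\nu$ over $S$. On misplaced indices, and when $\zeta$ is not typical, we use $|\partial_jH|\le L\epsilon$. Jensen's inequality gives
$$\|\nabla V_\mu(X)-(X-\epsilon\hat\nu)\|^2\le\frac1p\,\mathbb E\sum_{j\in S}\big(\partial_jH(Z)+\epsilon g(\nu^S)\big)^2\le C\epsilon^2d\,(w+e^{-\lambda_1d}).$$

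Apply Lemma 1 to $q_\mu$ and $N(\epsilon\hat\nu,I)$. For large $d$, it yields $|T(\mu)/\epsilon-\hat\nu|\le C\sqrt{wd}$. Every average of $T(\mu)/\epsilon$ over $d-m$ coordinates is therefore within $C\sqrt w$ of $g([z_-,z_+])$. For small $w$, it lies in $[z_-,z_+]$. None of the constants depends on the block law. ∎

**Proof of Theorem 3.** Take $U$ from (12). Part (i) is contained in Lemma 3. For (ii), the parameters are chosen in the order $\tau$, $w$, $\lambda$, $d$, and we set $M_0=2/w^3$.

*Step 1: decomposition.* Let $\xi_i^t$ follow (2) for the potential $|x|^2/2$, with the same blocks and noise, starting from $\theta_i^0-\mathbb E\theta_i^0$. Given all the blocks, the coordinates $\xi_{ij}^t$ at any fixed time are independent centred Gaussians. Their variances lie in $[1,4/3]$, because an update sends a variance $v$ to $(1-h/2)^2v+h$.

The vectors $e_i^t=(\theta_i^t-\xi_i^t)/\epsilon$ satisfy
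$$e_i^{t+1}=e_i^t-\tfrac h2P_i\big(e_i^t+\nabla H(Z_i^t)/\epsilon\big),\tag{15}$$
so they stay in $[-L,L]^d$. Put $a_i^t=A(e_i^t)$ and $z^t=A(\bar e^t)$, so that $a_i^0=z^0=z_0$. We have $Z_i^t=\zeta+\epsilon e$, where
$$\zeta=P_i\xi_i^t+(I-P_i)\bar\xi^t,\qquad e=P_ie_i^t+(I-P_i)\bar e^t .$$

*Step 2: a likely event.* Call $(i,t)$ *good* if this $\zeta$ is typical and (14) holds with $a=a_i^t$ and $z=z^t$. Otherwise call it *bad*. Typicality is controlled by Lemma 4(a), conditionally on the blocks. The current block is independent of $e_i^t$ and $\bar e^t$, so (14) is controlled by Hoeffding's inequality for sampling without replacement. Thus, for some $\lambda>0$ and all large $d$, uniformly in $i,t,h$ and $M$,
$$\mathbb P\big((i,t)\text{ is bad}\big)\le e^{-4\lambda d},\qquad\mathbb P\big(|A(\bar\xi^t)|>\epsilon w\big)\le e^{-4\lambda d}.$$
The second bound is a Gaussian tail estimate.

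Divide time into *epochs* of $t_h$ iterations, and consider the first $\lfloor e^{\lambda d}\rfloor+1$ epochs. Call a particle *reliable* if it has at most $wt_h$ bad iterations in each of them. By Markov's inequality and a union bound, a given particle is unreliable with probability at most $2e^{-3\lambda d}/w$. Another application of these two bounds shows that the following hold with probability at least $1-e^{-\lambda d}$:

- at most $wM$ particles are unreliable;
- $|\hat z_s-z^{st_h}|\le w$ at all the endpoints of these epochs.

The rest of the argument is deterministic on this event.

*Step 3: individual particles.* Define $E_i^t$ by
$$a_i^{t+1}=a_i^t+\tfrac{ph}2\big(g(z^t)-a_i^t+E_i^t\big).\tag{16}$$
By (15), $|E_i^t|\le C$ always. If $(i,t)$ is good and $|a_i^t|,|z^t|\le9$, then (14), (15) and Lemma 4(b) give $|E_i^t|\le Cw$.

Suppose that $|z^{t'}|\le3$ for all $t'\le t$, so that $|g(z^{t'})|\le4$. Solving (16) writes $a_i^{t+1}$ as a convex combination of $z_0$ and the $g(z^{t'})$, plus
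$$\sum_{t'\le t}\tfrac{ph}2\big(1-\tfrac{ph}2\big)^{t-t'}E_i^{t'} .$$
Since $1/\tau\le pht_h/2\le1/\tau+1$, these weights decay by a factor of at least $\exp(1)$ per epoch. The bad iterations of a reliable particle therefore carry total weight at most $Cw$. Induction on time shows that every reliable particle satisfies $|a_i^{t'}|\le4+Cw\le9$ for $t'\le t+1$.

*Step 4: the mean.* Average (16) over $i$ and put $h'=p\tau h/2$. Since $g(z)-z=\tau F(z)$,
$$z^{t+1}=z^t+h'F(z^t)+\tfrac{ph}2\bar E^t .$$
As long as $z^t$ has remained in the ball of radius 3, Steps 2 and 3 bound the sum of $\frac{ph}2|\bar E^t|$ within an epoch by $Cw$.

This is a perturbed Euler scheme for the globally Lipschitz field $F$, and an epoch has duration $t_hh'\in[1,1+h']$. Suppose that an epoch starts at a point $z$ with $|z|\le2$. The exact flow from $z$ stays in the ball of radius 2, and $|\Phi(z)|\le1$. By the discrete Gronwall inequality, the scheme stays within $C_F\tau+Cw$ of this flow, up to and including a first exit from the ball of radius 3. Here $C_F$ depends only on $F$; we enlarge it to cover the rounding of the duration to 1.

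Choose $\tau$ with $C_F\tau\le\delta/4$, and then $w$ with $Cw\le\delta/4$. No exit can then occur, and the epoch ends within $\delta/2$ of $\Phi(z)$. The next epoch again starts in the ball of radius 2, so the argument applies to every epoch. Finally, $\Phi$ is Lipschitz and $|\hat z_s-z^{st_h}|\le w$, which gives (ii) for small $w$. ∎

**Proof of Corollary 1.** Take $k=1$ and an odd field $F$ as in Theorem 3 that is positive on $(0,1/2)$ and negative on $(1/2,\infty)$. Then $\Phi$ maps $[1/4,1]$ into its interior. For small $\delta$, the runs from $z_0=\pm1/2$ satisfy $\pm\hat z_s\ge1/4$ for all $s\le e^{\lambda d}$, each with probability at least $1-e^{-\lambda d}$.

Total variation distance is non-increasing along a Markov chain, and $t_h\ge2/h$. This gives the first claim. The second follows from
$$M^{-1}\sum_i|\theta_i-\theta_i'|^2\ge d\,|A(\bar\theta)-A(\bar\theta')|^2.\qquad∎$$

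**Proof of Theorem 4.** (i) Couple two solutions by $(X,X')$ as in Lemma 1, and let $(Y,Y')$ be an independent copy. Put $Z=PX+(I-P)Y$ and $Z'=PX'+(I-P)Y'$. The identity of Lemma 1 becomes
$$\mathbb E\langle P(Z-Z'),\nabla U(Z)-\nabla U(Z')\rangle=0 .$$
When $p=1/2$, the block and its complement have the same law. Exchanging them, and also exchanging $(X,X')$ with $(Y,Y')$, gives the same identity with $I-P$ in place of $P$. Adding the two identities yields $0\ge\alpha\|Z-Z'\|^2=\alpha\|X-X'\|^2$.

(ii) We find a function whose average over the evaluation points increases when it is added to the potential. A convex penalty on that average then sustains two solutions.

Write $d=2n$ and group the coordinates into $n$ pairs. Let $\rho$ be as in (4), and let $\rho'$ be the probability that a given pair lies wholly inside or wholly outside $S$. As $d\to\infty$, $\rho\to p$ and $\rho'\to p'=p^2+(1-p)^2$. Note that $p'\ne p$ because $p\neq1/2$.

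For a law $f$ on $\mathbb R^2$ with marginals $f_1,f_2$, define
$$\mathcal E_f\varphi(x,y)=\int\varphi(x,\cdot)\,\mathrm df_2+\int\varphi(\cdot,y)\,\mathrm df_1,\qquad K_{t,f}=t\,\mathrm{Id}+(1-t)\mathcal E_f .$$
If $U$ is the sum of a function $u$ over the pairs and $q=f^{\otimes n}$, then $V_q$ is the sum of $K_{\rho,f}u$ over the pairs, up to a constant. Take $u_0=(x^2+xy+y^2)/2$. For every centred $f$, the density proportional to $\exp(-K_{\rho,f}u_0)$ is
$$f_0\propto\exp\big(-(x^2+\rho xy+y^2)/2\big).$$
Below, *even* means invariant under changing the sign of all coordinates at once.

*Step 1: a negative covariance.* We construct an even smooth function $\varphi$, bounded together with its derivatives, and a constant $c_1>0$ such that
$$\operatorname{Cov}_{f_0}(K_{\rho,f_0}\varphi,\,K_{\rho',f_0}\varphi)\le-2c_1\quad\text{for all large }d.\tag{17}$$
By continuity, it suffices to make the covariance negative at $(\rho,\rho')=(p,p')$. Write $\mathcal E=\mathcal E_{f_0}$.

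Let $\omega\ge0$ be a nonzero even smooth function supported in $[-1,1]$. Put $\omega_b(x)=\omega(x-b)+\omega(x+b)$ and $\varphi_1=\omega_b(x)\omega(y)$. Let $s_b$ be the $L^2(f_0)$ norm of $\omega_b(x)$.

As $b\to\infty$, Cauchy–Schwarz gives $\int\omega_b\,\mathrm df_0=o(s_b)$. The standard deviation of $\mathcal E\varphi_1$ is therefore asymptotic to a positive multiple of $s_b$. On the other hand, $y$ given $x$ is $N(-px/2,1)$, so $\|\varphi_1\|_{L^2(f_0)}=o(s_b)$.

Set $\varphi=\varphi_1-(1-\frac{p+p'}2)\mathcal E\varphi_1$. Modulo constants, $\mathcal E^2=\mathcal E$, and hence
$$K_{t,f_0}\varphi=t\varphi_1+\Big(\frac{p+p'}2-t\Big)\mathcal E\varphi_1 .$$
The covariance is thus $-\big(\frac14(p-p')^2+o(1)\big)\operatorname{Var}(\mathcal E\varphi_1)$, which is negative for large $b$. Fix such a $b$. From now on, constants depend only on $p$ and $\varphi$.

*Step 2: two product solutions.* For small $\epsilon>0$, the map sending $f$ to the density proportional to $f_0\exp(\mp\epsilon K_{\rho,f}\varphi)$ is a contraction in total variation on even laws, since $\varphi$ is bounded. Let $f_\pm$ be its fixed point. Then $q_\pm=f_\pm^{\otimes n}$ solves (6) for the potential obtained by summing $u_0\pm\epsilon\varphi$ over the pairs. Uniformly on $\mathbb R^2$,
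$$f_\pm/f_0=1\mp\epsilon\big(K_{\rho,f_0}\varphi-\mathbb E_{f_0}K_{\rho,f_0}\varphi\big)+O(\epsilon^2).$$

Let $b_\pm$ be the value at $f=f_\pm$ of
$$\rho'\int\varphi\,\mathrm df+(1-\rho')\int\varphi\,\mathrm d(f_1\otimes f_2).$$
The first variation of this functional at $f_0$ is $K_{\rho',f_0}\varphi$. So (17) gives $b_+-b_-\ge3c_1\epsilon$ for small $\epsilon$.

*Step 3: one target.* Choose a smooth convex function $G:\mathbb R\to\mathbb R$ with $G''\le4/c_1$, such that $G'=-\epsilon$ below $b_-+c_1\epsilon$ and $G'=\epsilon$ above $b_+-c_1\epsilon$. Let $\bar\varphi$ be the average of $\varphi$ over the pairs, and put
$$U=\sum_{\rm pairs}u_0+nG(\bar\varphi).$$
The first term has Hessian between $I/2$ and $3I/2$. The Hessian of the second is a positive semidefinite matrix of norm $O(1)$, plus a matrix of norm $O(\epsilon)$. Hence $U\in\mathcal U_d(1/4,\beta)$ for small $\epsilon$, with $\beta\geq2$ independent of $d$.

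*Step 4: two solutions.* Let $\mathcal K_\pm$ be the set of even laws within $W_2$ distance 1 of $q_\pm$. These sets are convex and weakly compact. They are disjoint for large $d$, because $W_2(q_+,q_-)=\sqrt n\,W_2(f_+,f_-)$ and $b_+-b_-\le CW_2(f_+,f_-)$.

The map $\mathcal T:q\mapsto e^{-V_q}/\int e^{-V_q}$ preserves evenness. It is weakly continuous on $\mathcal K_\pm$: the quadratic part of $V_q$ depends on $q$ only through an additive constant, and $G(\bar\varphi)$ is bounded and continuous. By the Schauder–Tychonoff theorem, it remains to show that $\mathcal T\mathcal K_\pm\subset\mathcal K_\pm$. We treat $\mathcal K_+$; the other case is the same with the signs reversed.

Let $q\in\mathcal K_+$. Take, independently, $X\sim q_+$, a block $S$, and an optimal coupling $(Y,Y')$ of $q$ and $q_+$. Put $Z=PX+(I-P)Y$ and $Z'=PX+(I-P)Y'$. The quadratic terms cancel because $Y$ and $Y'$ are centred, so
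$$\nabla V_q(X)+\nabla\log q_+(X)=\frac np\,\mathbb E\Big[\epsilon P\big(\nabla\bar\varphi(Z)-\nabla\bar\varphi(Z')\big)+\big(G'(\bar\varphi(Z))-\epsilon\big)P\nabla\bar\varphi(Z)\,\Big|\,X\Big].$$
The Euclidean norm of the right-hand side is at most
$$C\epsilon+C\sqrt n\,\mathbb P\big(\bar\varphi(Z)<b_+-c_1\epsilon\mid X\big).$$

As $\bar\varphi$ is $C/\sqrt n$-Lipschitz, the event here implies at least one of the following two events.

- $|Y-Y'|\ge\epsilon\sqrt n/C$. This is independent of $X$ and has probability $O(1/(\epsilon^2n))$.
- $|\bar\varphi(Z')-b_+|>c_1\epsilon/2$. Here $b_+=\mathbb E\bar\varphi(Z')$. Given $S$, the pairs of $Z'$ are independent, and the conditional mean of $\bar\varphi(Z')$ is an affine function of the fraction of pairs split by $S$. Hoeffding's inequality, together with Azuma's inequality for that fraction, makes the probability exponentially small in $n$.

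Lemma 1 now gives $W_2(\mathcal Tq,q_+)\le C\epsilon+o(1)$ as $d\to\infty$, uniformly over $q\in\mathcal K_+$. This is at most 1 for a small fixed $\epsilon$ and large $d$. ∎

**Proof of Theorem 5.** (i) Use the same $R$ and the same noise for two arrays. The map $R$ is an isometry, and $x\mapsto x-\frac h2\nabla U(x)$ is $(1-h\alpha/2)$-Lipschitz.

(ii) Take $q\in\mathcal Q$ with $\mathrm{KL}(q\|\pi)<\infty$. The law $\nu=q^{\otimes M}$ is invariant under every possible $R$. Let $\Pi^R$ be the stationary law of the updated hybrids given $R$. Lemma 2 in dimension $Md$ gives
$$h\big(\mathrm{KL}(\Pi^R\|\pi^{\otimes M})-M\,\mathrm{KL}(q\|\pi)\big)\le W_2^2(\Pi_h,\nu)-W_2^2(R^{-1}_\#\Pi^R,\nu)+\beta Mdh^2/2 .$$
Stationarity says that $\Pi_h=\mathbb E_R\,R^{-1}_\#\Pi^R$. By convexity of $W_2^2(\cdot,\nu)$, the difference of the Wasserstein terms has non-positive mean. Superadditivity and convexity of relative entropy give $\mathbb E_R\mathrm{KL}(\Pi^R\|\pi^{\otimes M})\ge M\,\mathrm{KL}(\tilde q\|\pi)$, which proves (ii).

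(iii) Put $U_R(\theta)=\sum_iU((R\theta)_i)$ and $V=\mathbb E_RU_R\in\mathcal U_{Md}(\alpha,\beta)$. An iteration is a Langevin step for $U_R$. Couple it with the stationary Langevin diffusion $Y$ for $V$, as in the proof of Theorem 2(ii), now with $P=I$ and
$$\zeta=\nabla U_R(Y)-\nabla V(Y),\qquad b=\frac12\int_0^h\big(\nabla V(Y_s)-\nabla V(Y)\big)\mathrm ds .$$
The term $\zeta$ is conditionally centred. Both of its gradients vanish when every particle is at the minimiser of $U$, so (1) gives $\|\zeta\|\le2L_0$. As before, $\|b\|\le h\beta\sqrt{hd}$. By (i) and $\beta/2\le c$, (8) holds with $p=1$ and $\gamma=\alpha$. So (9) holds with these values and $\varrho=\beta h$. Letting $t\to\infty$ gives
$$\overline W_2^{\,2}(\Pi_h,\Pi_0)\le CL_0^2\beta h/\alpha^2=C\kappa^3dh.\qquad∎$$
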